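# Prefactor and Price of Universality at Regular Points of the Strong Converse for Remote Lossy Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Joudeh found the exponent $E$ at which the probability of meeting the distortion constraint vanishes in remote lossy source coding. We determine the factor in front of the exponential, for bounded distortion and a finite reconstruction alphabet. We work at regular points, where the exponent has slope $-\rho\in(-1,0)$ in the rate and certain uniqueness and aperiodicity conditions hold. There the optimal probability has order $n^{-(1+\rho)/2}e^{-nE}$. The constant is found within a factor $1.13$, and exactly when the observation has infinitely many distinguishable values. For finite alphabets, we also construct one code that attains the exponent without knowing the source or the distortion criterion, provided the rate is below the rate-distortion function and the distortion level is above its minimum. At regular points with full support it loses at most an explicit power of $n$. Under positivity and rank conditions, this power cannot be improved.

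## I. Introduction

In remote lossy source coding, introduced by Dobrushin and Tsybakov [2], an encoder sees a noisy version $Y^n$ of a source $X^n$, while distortion is measured against $X^n$. Above the rate-distortion function, the error exponent was found by Weissman and Merhav [3], and Weissman [4] studied it for unknown distributions. Kostina and Verdú [5] obtained the dispersion.

Below the rate-distortion function, the probability of meeting the distortion constraint vanishes exponentially. Wu and Joudeh [1] determined its exponent for finite alphabets. Tight exponents have since been obtained for Wyner–Ziv coding [6] and for logarithmic loss [7]. These results leave the subexponential factor open. Finer results exist for neighboring problems. Cheng and Nakiboğlu [8] gave a polynomial refinement of the strong converse for constant composition channel codes, and Tan [9] found the third-order term of noiseless lossy coding at fixed error probability. Barman and Fawzi [10] approximated the one-shot success probability in channel coding by a linear program, within a factor $1-1/e$.

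This paper strengthens [1, Theorem 1] in two directions. First, at regular points (defined in Section II), we give the optimal probability up to a factor below $1.13$, for arbitrary source and observation alphabets. The gap closes when the observation has infinitely many distinguishable values. Second, for finite alphabets, we show that one code attains the exponent for all sources and distortion criteria in the interior of the strong converse regime. At regular points satisfying positivity and rank conditions, we find the exact power of $n$ that this universality costs.

Several tools are borrowed. The change of measure is of Arimoto's type [11], and the local estimates follow [12], [13]. The sharp converse uses the Gaussian interpolation of Plackett and Slepian [14]. Hoehner and Kur [15] used Šidák's inequality for a related purpose, namely to show that random antipodal partial coverings of spheres are asymptotically optimal in a subexponential regime. Mulgund [16] proved a sharp comparison of Gaussian maxima at a common threshold. Our universal encoder is related to Goppa's maximum mutual information rule [17] and to guessing schemes that do not depend on the distortion measure [18]. Its converse averages over a family of sources, following Rissanen [19].

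Logarithms are natural. Boldface letters are sequences of length $n$, and $\hat P_{\mathbf z}$ is the type of $\mathbf z$. The density of $\mathcal N(0,B)$ is $\varphi_B$. The standard normal density and tail are $\varphi$ and $\bar\Phi$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants independent of $n$, for large $n$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$.

## II. Problem Setup and Main Results

Let $(X_i,Y_i)$ be i.i.d. with law $P_{XY}$ on standard Borel alphabets. The reconstruction alphabet $\mathcal Z$ is finite, and $d:\mathcal X\times\mathcal Z\to[0,\infty)$ is bounded. A code of rate $R>0$ maps $\mathbf Y$ to one of $M=\lfloor e^{nR}\rfloor$ words $\mathbf z\in\mathcal Z^n$. It succeeds if $\sum_i d(X_i,z_i)\le n\Delta$. Let $p_{\rm c}=p_{\rm c}(n,R,\Delta)$ be the largest success probability.

Let $R_{\rm r}(\Delta)$ be the remote rate-distortion function, and let $\Delta_{\min}=\min_{z(\cdot)}\mathbb E\,d(X,z(Y))$. For finite alphabets and $\Delta\ge\Delta_{\min}$, [1] shows that $-\frac1n\log p_{\rm c}$ tends to
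$$E(R,\Delta)=\min_{Q_{XYZ}:\ \mathbb E_Qd\le\Delta}\ \mathcal D(Q)+|I_Q(Y;Z)-R|^+,\tag{1}$$
where $\mathcal D(Q)=D(Q_{XY}\|P_{XY})+I_Q(X;Z|Y)$. It also shows that (1) is positive exactly when $R<R_{\rm r}(\Delta)$.

### A. Regular Points

For $\rho\in(0,1)$, $s>0$ and a pmf $q$ on $\mathcal Z$, put
$$w(y,z)=\mathbb E[e^{-sd(X,z)}|Y=y],\quad \bar w(y)=\sum_zq(z)w(y,z)^{1/\rho},\quad F=\max_q\log\mathbb E\,\bar w(Y)^\rho .$$
Fix a maximizer $q$, with support $\mathcal S$. Define $\imath=\log(w^{1/\rho}/\bar w)$ and the law $Q$ given by
$$Q_Y(dy)=e^{-F}\bar w(y)^\rho P_Y(dy),\quad Q(z|y)=q(z)e^{\imath(y,z)},\quad Q(dx|y,z)=\frac{e^{-sd(x,z)}}{w(y,z)}P(dx|y).$$
The optimality conditions for $q$ say that $\kappa(z):=\mathbb E_{Q_Y}e^{\imath(Y,z)}\le1$, with equality on $\mathcal S$. Hence $Q_Z=q$.

We call $(R,\Delta)$ *tilted* if, for some such $(\rho,s,q)$,
$$\mathbb E_Q\,\imath(Y,Z)=R,\qquad\mathbb E_Q\,d(X,Z)=\Delta.\tag{2}$$
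A tilted pair is *regular* if the following conditions hold.

- **(R1)** $\kappa(z)<1$ outside $\mathcal S$, and no other maximizer for the same $(\rho,s)$ satisfies (2).
- **(R2)** For all $t\neq0$, both $\mathbb E_Q|\mathbb E_Q[e^{\mathrm it\imath}|Y]|^2<1$ and $\mathbb E_Q|\mathbb E_Q[e^{\mathrm it\imath}|Z]|^2<1$.
- **(R3)** Either $\mathbb E_Q|\mathbb E_Q[e^{\mathrm itd}|Y,Z]|^2<1$ for all $t\ne0$, or $d$ takes values in $h\mathbb Z$ and this inequality holds for $0<|t|\le\pi/h$.

In the two cases of (R3), set respectively
$$\beta_n=\frac1s,\qquad\beta_n=\frac{h\,e^{-s(n\Delta-h\lfloor n\Delta/h\rfloor)}}{1-e^{-sh}}.$$

Let $\mu(y,z)$ be the mean of $d(X,z)$ under $Q(\cdot|y,z)$, and let $\sigma^2=\mathbb E_Q\operatorname{Var}_Q(d|Y,Z)>0$. Fix $z_0\in\mathcal S$ and consider, under $Q$, the centered vector
$$W=\big((1\{Z=z\}-q(z))_{z\in\mathcal S\setminus\{z_0\}},\ \imath-R,\ \mu-\Delta\big).$$
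Let $C$ be the covariance of its first $|\mathcal S|-1$ coordinates, and let $\Pi$ be the matrix with $\Pi\xi=(\xi,0,0)$. Define
$$A=\operatorname{Cov}(\mathbb E[W|Y]),\qquad B=\mathbb E\operatorname{Cov}(W|Y)+\operatorname{diag}(0,\dots,0,\rho\sigma^2),$$
$$H=\Pi^{\mathsf T}B^{-1}\Pi-C^{-1},\qquad N_\Sigma=B^{-1}-B^{-1}\Pi(I+\Sigma H)^{-1}\Sigma\Pi^{\mathsf T}B^{-1},$$
$$K=\Big(\frac{\rho\sigma^2\det C}{2\pi\det B}\Big)^{\rho/2}\max_{\Sigma\succeq0}\ \det(I+\Sigma H)^{-\rho/2}\det(I+\rho AN_\Sigma)^{-1/2}.\tag{3}$$
Section III shows that $K$ is well defined and positive.

Finally, let $\delta$ be the infimum of the sup-norm distances between distinct support points of the random vector $(\imath(Y,z))_{z\in\mathcal S}$. This vector is bounded, so $\delta=0$ exactly when its support is infinite. This is what we mean by infinitely many distinguishable values.

### B. Main Results

**Theorem 1.** Let $(R,\Delta)$ be regular. Put $E=-F-\rho R-s\Delta$ and
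$$\Psi_n=\frac{K\beta_n}{\sigma\sqrt{2\pi}}\;n^{-(1+\rho)/2}e^{-nE}.$$
Then
$$\Gamma(1-\rho)\le\liminf_{n\to\infty}\frac{p_{\rm c}}{\Psi_n}\le\limsup_{n\to\infty}\frac{p_{\rm c}}{\Psi_n}\le\frac1{1-\rho}.\tag{4}$$
For each $\varepsilon>0$ there is a $\delta_0>0$, depending only on $\varepsilon$ and $\rho$, such that $\delta<\delta_0$ implies $\limsup p_{\rm c}/\Psi_n\le\Gamma(1-\rho)+\varepsilon$. In particular, if $\delta=0$, then
$$p_{\rm c}=(1+o(1))\,\Gamma(1-\rho)\,\Psi_n.\tag{5}$$

The proof occupies Sections III and IV. The two ends of (4) have ratio $1/\Gamma(2-\rho)<1.13$.

For an example of (5), take a uniform sign observed in Gaussian noise, with Hamming distortion. Here $\delta=0$, and every $(\rho,s)$ gives a regular pair. Indeed, symmetry and strict concavity give (R1), and (R3) holds with $h=1$. Failure of (R2) would confine $(\imath(Y,z))_z$ to finitely many values.

The next statement shows that tilted pairs fill the interior of the strong converse regime of [1], apart from a possible initial segment of slope $-1$. It is proved in Section VI.

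**Proposition 1.** Let the alphabets be finite, $\Delta>\Delta_{\min}$ and $0<R<R_{\rm r}(\Delta)$. If $E(R,\Delta)>E(0,\Delta)-R$, then $(R,\Delta)$ is tilted.

We turn to universality. Let $a=|\mathcal Y|\ge2$ and $b=|\mathcal Z|\ge2$ be finite, and define
$$\nu=(a-1)(b-1),\qquad\gamma=\frac{b-1}2+(1-\rho)\frac{\nu-1}2 .$$

**Theorem 2.** There are deterministic codes, depending only on $(n,R,a,b)$, whose success probability $p_{\rm u}$ has the following properties.

1. For every finite $\mathcal X$ and all $P_{XY},d,\Delta$ with $\Delta>\Delta_{\min}$ and $R<R_{\rm r}(\Delta)$, we have $-\frac1n\log p_{\rm u}\to E(R,\Delta)$.
2. Whenever $(R,\Delta)$ is regular and $P_Y$ and $q$ have full support, $p_{\rm u}\gtrsim n^{-\gamma}p_{\rm c}$.

**Theorem 3.** Let the alphabets be finite and let $(R,\Delta)$ be regular for $P_{XY}$. Assume that $P_{XY}$ and $q$ have full support and that the matrix $[w(y,z)]$ has rank $b$. Fix any sequence of codes of rate $R$. Then every neighborhood of $(P_{XY},\Delta)$ contains a source and a distortion level that satisfy the same assumptions, with the same $R$, $d$ and $\rho$, and for which the success probability $p$ of these codes obeys
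$$\liminf_{n\to\infty}\ n^{\gamma}\,p/p_{\rm c}<\infty .$$

Theorems 2 and 3 are proved in Section V.

## III. Achievability

We first reduce $p_{\rm c}$ to the expectation of a maximum. The converse uses the same reduction.

### A. Reduction

We need a local limit theorem for triangular arrays. Its proof is the standard one [13].

**Lemma 1.** For each $n$, let $(U_i,T_i)\in\mathbb R\times\mathbb R^m$, $i\le n$, be independent and bounded uniformly in $i$ and $n$. Assume that their average covariance tends to $\Xi$, with $\Xi_{11}>0$, and that for every compact $\mathcal K\not\ni0$,
$$\limsup_n\sup_{t\in\mathcal K}\frac1n\sum_i|\mathbb Ee^{\mathrm itU_i}|^2<1.$$
Let $U$ and $T$ equal $\sum U_i$ and $n^{-1/2}\sum T_i$ plus arbitrary deterministic shifts. Let $(U^*,T^*)$ be Gaussian with covariance $\Xi$ and with the mean of $(U/\sqrt n,T)$. Let $f$ be bounded and compactly supported, and for each $v$ continuous at $(u,v)$ for almost every $u$. Then
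$$\sqrt n\,\mathbb Ef(U,T)=p_{U^*}(0)\int\mathbb E[f(u,T^*)|U^*=0]\,du+o(1),$$
where $p_{U^*}$ is the density of $U^*$. If $U$ and all $U_i$ lie in $h\mathbb Z$, it suffices to consider $\mathcal K\subset[-\pi/h,\pi/h]$, and $du$ becomes $h$ times counting measure.

*Proof.* Pass to a subsequence along which each mean converges or diverges. Take a continuous integrable $f_0>0$ whose Fourier transform $\hat f_0$ has compact support. With $T'=T-\mathbb ET$,
$$\sqrt n\,\mathbb E[f_0(U)e^{\mathrm i\omega\cdot T'}]=\frac1{2\pi}\int\hat f_0(t/\sqrt n)\,\mathbb Ee^{\mathrm itU/\sqrt n+\mathrm i\omega\cdot T'}dt.$$
For small $\epsilon$, the integrand is $O(e^{-ct^2})$ on $|t|\le\epsilon\sqrt n$, and it is exponentially small in $n$ on the rest of its support. By the central limit theorem and dominated convergence, the right side is
$$\Big(\int f_0\Big)\,p_{U^*}(0)\,\mathbb E[e^{\mathrm i\omega\cdot(T^*-\mathbb ET)}|U^*=0]+o(1).$$
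The same holds for $f_0(u)e^{\mathrm i\omega'u}$. Lévy's continuity theorem now gives weak convergence of the finite measures $\sqrt nf_0(u)\operatorname{Law}(U,T')$. Testing against $f/f_0$, shifted by $\mathbb ET$, proves the claim. Both sides tend to zero if a mean diverges. In the lattice case, invert over $|t|\le\pi\sqrt n/h$. ∎

The Berry–Esseen theorem also gives
$$\sup_x\mathbb P\{x\le U\le x+1\}\lesssim n^{-1/2}.\tag{6}$$
We use (6) to truncate test functions that decay exponentially in $u$.

For the rest of Sections III and IV, $\mathbf Y\sim Q_Y^n$. For a pair $(\mathbf y,\mathbf z)$, define
$$U=\sum_i\imath(y_i,z_i)-\log\frac M{\sqrt n},\qquad J=\frac1{\sqrt n}\sum_i(\mu(y_i,z_i)-\Delta),\qquad L=e^{U-J^2/(2\rho\sigma^2)}.$$
Put $\eta_n=n^{-1/2}\sum_i\mathbb E_Q[W|Y=y_i]$, and let $\xi_n$ be the restriction of $\sqrt n(\hat P_{\mathbf z}-q)$ to $\mathcal S\setminus\{z_0\}$. Let $V_{\mathbf z}=e^{\sum\imath}Q_Y^n$. This is a product measure of mass $\prod_i\kappa(z_i)\le1$.

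Let $\mathcal Z_n$ be the set of words with $\|\hat P_{\mathbf z}-q\|_\infty\le n^{-1/4}$. For these words, (6) yields
$$M\,\mathbb P\{e^U>t\}=\sqrt n\int e^{-U}1\{e^U>t\}\,dV_{\mathbf z}\lesssim1/t.\tag{7}$$
Since $\rho<1$, maxima of $e^{\rho U}$ over at most $M$ words of $\mathcal Z_n$ are uniformly integrable.

We also need a consequence of (R1). With $\zeta=(\mathbb E_Q[W|Y],\imath-R,\mu-\Delta)$,
$$u\mapsto\sum_{z\in\mathcal S}u(z)\,\mathbb E_Q[\zeta|Z=z]\quad\text{is injective on }\Big\{u:\sum_{z\in\mathcal S}u(z)=0\Big\}.\tag{8}$$
To see this, let $u$ be in the kernel, and put $f(y)=\sum_zu(z)e^{\imath(y,z)}$. This function is a linear combination of the coordinates $Q(z|y)-q(z)$ of $\zeta$. Hence
$$0=\sum_zu(z)\mathbb E_Q[f(Y)|Z=z]=\mathbb E_Qf(Y)^2.$$
So $q+\epsilon u$ has the same $\bar w$ as $q$ and is also a maximizer. It satisfies (2) because of the last two coordinates of $\zeta$. By (R1), $u=0$.

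**Lemma 2.** Uniformly over codebooks $\mathcal C$ of size at most $M$, the success probability with the best encoder is
$$\frac{\Psi_n}K\Big(\mathbb E\max_{\mathbf z\in\mathcal C\cap\mathcal Z_n}L^\rho+o(1)\Big).$$

*Proof.* Given $(\mathbf y,\mathbf z)$, draw independent $X_i\sim Q(\cdot|y_i,z_i)$. Put $D_n=\sum_id(X_i,z_i)-n\Delta$ and $\psi(\mathbf y,\mathbf z)=\mathbb E[e^{sD_n}1\{D_n\le0\}]\le1$. For every $z$,
$$P_{XY}(dx,dy)=e^{F+\rho\imath(y,z)+sd(x,z)}\,Q_Y(dy)\,Q(dx|y,z).\tag{9}$$
The success probability is therefore
$$e^{n(F+s\Delta)}(M/\sqrt n)^\rho\ \mathbb E\max_{\mathbf z\in\mathcal C}e^{\rho U}\psi.\tag{10}$$
For any events $\mathcal B_{\mathbf z}$, Jensen's inequality gives
$$\mathbb E\max_{\mathbf z\in\mathcal C}e^{\rho U}1_{\mathcal B_{\mathbf z}}\le\Big(\sum_{\mathbf z\in\mathcal C}\mathbb E\,e^U1_{\mathcal B_{\mathbf z}}\Big)^\rho\le\Big(\sqrt n\max_{\mathbf z}V_{\mathbf z}(\mathcal B_{\mathbf z})\Big)^\rho.\tag{11}$$

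Three sets of pairs contribute negligibly to the expectation in (10).

- If $|U|>n^{2/3}$, then either $e^{\rho U}$ is negligible or $e^{\rho U}\le e^{-(1-\rho)n^{2/3}}e^U$.
- If $|J|>n^{1/6}$, then $\psi$ is negligible by Hoeffding's inequality.
- The event $|\eta_n|>n^{1/6}$ has negligible probability, and Hölder's inequality applies.

Now consider $\mathbf z\notin\mathcal Z_n$. If it has more than $\sqrt n$ letters outside $\mathcal S$, then $V_{\mathbf z}$ has negligible mass. Otherwise, by (8), the mean of $(\eta_n,U/\sqrt n,J)$ under the normalized $V_{\mathbf z}$ has norm $\gtrsim n^{1/4}$. By Hoeffding's inequality, the pairs not yet discarded then have negligible $V_{\mathbf z}$-measure. Thus (11) removes all such words.

For $\mathbf z\in\mathcal Z_n$, consider the empirical averages of $\operatorname{Var}(d|y_i,z_i)$ and of $|\mathbb E[e^{\mathrm itd}|y_i,z_i]|^2$, for $t\in n^{-1}\mathbb Z\cap[-n,n]$. Outside a set of negligible $V_{\mathbf z}$-measure, all of them are within $n^{-1/5}$ of their means under $Q$. They are Lipschitz in $t$, so (R3) and Lemma 1 give, uniformly outside that set,
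$$\psi=\frac{\beta_n}{\sigma\sqrt{2\pi n}}\big(e^{-J^2/(2\sigma^2)}+o(1)\big).\tag{12}$$
Substitute (12) into (10). The exceptional set is handled by (11), and the $o(1)$ term by (7). ∎

### B. The Gaussian Limit

The matrix $B$ is nonsingular. A null vector must have last coordinate zero, and it must make a combination of $\imath(Y,Z)$ and a function of $Z$ depend on $Y$ alone. A nonzero coefficient on $\imath$ would make $Y$ and $Z$ independent, contradicting $R>0$. The other coefficients vanish because $Q(z|y)>0$ on $\mathcal S$.

Let $(\eta,(\xi^*,U^*,J^*))$ be centered Gaussian with the covariance of $(\mathbb E[W|Y],W)$. Define
$$k(\eta,\xi)=\sigma\sqrt{2\pi\rho}\ \frac{\varphi_B(\Pi\xi-\eta)}{\varphi_C(\xi)}=k(\eta,0)\,e^{\xi^{\mathsf T}\Pi^{\mathsf T}B^{-1}\eta-\xi^{\mathsf T}H\xi/2}.$$
If independent $\mathcal N(0,\rho\sigma^2)$ noise is added to $J^*$, the conditional law of $(\xi^*,U^*,J^*)$ given $\eta$ becomes $\mathcal N(\eta,B)$. Evaluating its density at $\Pi\xi$ gives, for bounded $f$,
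$$p_{U^*|\eta}(0)\,\mathbb E\big[f(\xi^*)e^{-J^{*2}/(2\rho\sigma^2)}\,\big|\,U^*=0,\eta\big]=\int k(\eta,\xi)f(\xi)\varphi_C(\xi)\,d\xi,\tag{13}$$
$$p_{U^*|\xi^*=\xi}(0)\,\mathbb E\big[f(\eta)e^{-J^{*2}/(2\rho\sigma^2)}\,\big|\,U^*=0,\xi^*=\xi\big]=\mathbb E[f(\eta)k(\eta,\xi)].\tag{14}$$
Let $g_\Sigma(\eta)$ be the average of $k(\eta,\xi)$ over $\xi\sim\mathcal N(0,\Sigma)$.

**Lemma 3.** The maximum of $\mathbb E\,g_\Sigma(\eta)^\rho$ over $\Sigma\succeq0$ is attained and equals $K$. For a maximizer, the function $g=g_\Sigma$ satisfies
$$\mathbb E[g(\eta)^{\rho-1}k(\eta,\xi)]\le K\quad\text{for all }\xi.\tag{15}$$

*Proof.* The function $\mathbb Ek(\eta,\xi)=\sigma\sqrt{2\pi\rho}\,\varphi_{A+B}(\Pi\xi)/\varphi_C(\xi)$ is a multiple of a conditional Gaussian density at zero, so it is bounded in $\xi$. By symmetry of $\eta$, it also equals
$$e^{-\xi^{\mathsf T}H\xi/2}\,\mathbb E[k(\eta,0)\cosh(\xi^{\mathsf T}\Pi^{\mathsf T}B^{-1}\eta)].$$
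Hence $H\succeq0$, and almost surely $k$ depends only on the projection of $\xi$ onto the range of $H$.

The same bound makes the variables $g_\Sigma(\eta)^\rho$ uniformly integrable. Their mean is therefore continuous in $\Sigma$, and it tends to zero when the projected covariance diverges. So a maximizer exists. Gaussian integration gives
$$g_\Sigma(\eta)=k(0,0)\det(I+\Sigma H)^{-1/2}e^{-\eta^{\mathsf T}N_\Sigma\eta/2},$$
and a second integration gives (3).

Let $G(\xi)$ be the left side of (15). Its average under $\mathcal N(0,\Sigma)$ is $K$. Being a finite Gaussian integral, it has the form $G(0)e^{-\xi^{\mathsf T}\Lambda\xi/2}$ with $\Lambda$ symmetric. For $\Sigma'$ near $\Sigma$,
$$\mathbb E[g^{\rho-1}g_{\Sigma'}]=G(0)\det(I+\Sigma'\Lambda)^{-1/2}.$$
At $\Sigma'=\Sigma$, the derivative of $\mathbb Eg_{\Sigma'}^\rho$ is $\rho$ times the derivative of this expression. Differentiation under the expectation is valid because convergence of a Gaussian integral is an open condition.

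Put $\Lambda'=\Lambda(I+\Sigma\Lambda)^{-1}$. Optimality on the semidefinite cone gives $\Lambda'\succeq0$ and $\Lambda'\Sigma=0$. It follows that $\Lambda=\Lambda'(I+\Sigma\Lambda)=\Lambda'$. Thus $K=G(0)\ge G(\xi)$. ∎

### C. Coding Scheme and Analysis

Take a continuous, compactly supported $f\ge0$ with $\int f\varphi_C=1$. Draw $M$ independent codewords with probabilities proportional to $f(\xi_n)q^n(\mathbf z)$. The normalizing constant tends to one, and all codewords lie in $\mathcal Z_n$ for large $n$.

Let $g_f(\eta)$ be the right side of (13). It is bounded and uniformly continuous. Changing the law of a codeword to $\prod_iQ(\cdot|y_i)$ gives
$$M\,\mathbb P\{L>t|\mathbf y\}=(1+o(1))\sqrt n\ \mathbb E_Q\Big[f(\xi_n)e^{-U}1\Big\{U>\log t+\frac{J^2}{2\rho\sigma^2}\Big\}\Big|\mathbf y\Big].$$
By (R2), the strong law and equicontinuity of characteristic functions, Lemma 1 applies along almost every observation sequence. With (13), the right side is $g_f(\eta_n)/t+o(1)$. Independence of the codewords and the central limit theorem for $\eta_n$ then give
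$$\mathbb P\{\max L>t\}\to\mathbb E\big[1-e^{-g_f(\eta)/t}\big].$$
By Fatou's lemma,
$$\liminf_n\mathbb E\max L^\rho\ge\int_0^\infty\rho t^{\rho-1}\,\mathbb E\big[1-e^{-g_f(\eta)/t}\big]dt=\Gamma(1-\rho)\,\mathbb Eg_f(\eta)^\rho .$$
Let $f\varphi_C$ converge weakly to the optimal $\mathcal N(0,\Sigma)$. Fatou's lemma gives $\liminf\mathbb Eg_f(\eta)^\rho\ge K$, and Lemma 2 yields the first inequality of (4).

## IV. Converse

A union bound gives the constant $1/(1-\rho)$. To reach $\Gamma(1-\rho)$, we must exclude codes whose words serve nearly disjoint sets of observations. We will hide a small part of $\mathbf Y$. The relevant events then become nearly Gaussian half-spaces, and the next two lemmas show that these overlap almost as much as independent events.

### A. Unions of Half-Spaces

**Lemma 4.** Let $G_j$ be finitely many jointly Gaussian standard variables. Let $t_j\ge t\ge2$ and $\lambda=\sum_j\bar\Phi(t_j)$. Then
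$$\mathbb P\{G_j\le t_j\ \forall j\}\ge e^{-\lambda}-\lambda^2/t-\lambda e^{-t/4}.$$

*Proof.* Let $G_j'$ be fresh independent standard normals, and put
$$f(v)=\mathbb P\{\sqrt vG_j+\sqrt{1-v}\,G_j'\le t_j\ \forall j\}.$$
Write $r_{ij}=\mathbb EG_iG_j$, and let $\phi_r$ be the standard bivariate normal density with correlation $r$. For $v<1$, Plackett's identity [14] gives
$$f'(v)=\sum_{i<j}r_{ij}\,\phi_{vr_{ij}}(t_i,t_j)\,P_{ij}(v),$$
where each $P_{ij}(v)$ is a conditional probability. For $r\in(0,1)$, put $x=r/\sqrt{1-r^2}$. Then
$$r\phi_{-r}(t_i,t_j)\le\varphi(t_i)\varphi(t_j)\,xe^{-xt_it_j}\le\frac{\varphi(t_i)\varphi(t_j)}{e\,t_it_j}\le\bar\Phi(t_i)\bar\Phi(t_j),$$
since $\varphi(u)/u\le\frac54\bar\Phi(u)$ for $u\ge2$. Thus $f'(v)\ge-\lambda^2/(2v)$, and $f(1)\ge f(1-1/t)-\lambda^2/t$.

At $v=1-1/t$, let $p_j$ be the conditional probability of the $j$th exceedance given $G$. Then $\mathbb Ep_j=\bar\Phi(t_j)$, and
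$$f(v)=\mathbb E\prod_j(1-p_j)\ge\mathbb Ee^{-\sum p_j}-\sum_j\mathbb Ep_j^2\ge e^{-\lambda}-\sum_j\mathbb Ep_j^2 .$$
Here $\mathbb Ep_j^2$ is the probability that two standard normals of correlation $v$ both exceed $t_j$. Their average has variance $1-1/(2t)$, and $\bar\Phi(u)e^{u^2/2}$ is decreasing. Hence $\mathbb Ep_j^2\le\bar\Phi(t_j)e^{-t/4}$. ∎

**Lemma 5.** For every $\epsilon\in(0,1)$ and all sufficiently large $T$, there is a $\delta_0\in(0,0.1]$ with the following property. Let $S_j=\sum_if_{ji}(\omega_i)$ be finitely many finite sums, where the $\omega_i$ are independent and the summands are centered and bounded by $\delta_0$. If $\operatorname{Var}S_j$ and $t_j$ lie in $[T/2,2T]$, then
$$\mathbb P\{\exists j:S_j>t_j\}\le1-e^{-\lambda}+\epsilon,\qquad\lambda=\sum_j\mathbb P\{S_j>t_j\}.$$

*Proof.* The claim is trivial unless $\lambda\le\log(1/\epsilon)$. Take $T$ so large that, for these $\lambda$, the error in Lemma 4 with $t=\sqrt{T/8}$ is below $\epsilon$. Suppose there are counterexamples with $\delta_0\to0$. By the central limit theorem, the probability of each event is bounded below, so the number of events is bounded. Along a subsequence, this number, the covariances and the thresholds all converge. Lindeberg's theorem then gives a Gaussian vector that violates Lemma 4. ∎

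### B. One Codeword

Fix an integer $\ell$, and select $\ell$ distinct positions uniformly at random. In the rest of this section, omit these positions from $J$ and $\eta_n$, but keep them in $U$. Since $e^{-J^2/(2\sigma^2)}$ is Lipschitz in $J$, (7) shows that $\mathbb E\max L^\rho$ changes by $o(1)$. All maxima are over $\mathcal C\cap\mathcal Z_n$.

Let $0\le\chi\le1$ be continuous with compact support. Put $\tilde L=L/g(\eta_n)$, and let $\tilde Q$ be the measure with density $\chi(\eta_n)g(\eta_n)^\rho/K$ relative to the law of $\mathbf Y$ and the positions. Its mass is at most $1+o(1)$, and
$$\mathbb E[\chi(\eta_n)\max L^\rho]=K\int_0^\infty\rho r^{\rho-1}\,\tilde Q\{\max\tilde L>r\}\,dr.\tag{16}$$
By uniform integrability and tightness of $\eta_n$, it suffices to bound the upper limit of (16) independently of $\chi$. By (7), $\tilde Q\{\max\tilde L>r\}\lesssim\min(1,1/r)$, so upper limits may be moved inside the integral.

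Let $\Omega$ list the $\ell$ pairs $(Y_i,z_i)$ at the selected positions. We claim that for every measurable $\mathcal B$ and $r>0$,
$$\limsup_n\max_{\mathbf z\in\mathcal Z_n}M\,\tilde Q\{\tilde L>r,\ \Omega\in\mathcal B\}\le Q_{YZ}^\ell(\mathcal B)/r.\tag{17}$$
The quantity being maximized is the average, over the positions, of
$$\frac{\sqrt n}K\int\chi g^\rho e^{-U}\,1\Big\{U>\log(rg)+\frac{J^2}{2\rho\sigma^2},\ \Omega\in\mathcal B\Big\}\,dV_{\mathbf z}.$$
By (6), this is at most a constant times the mass of $V_{\mathbf z}$. Passing to subsequences, we may therefore assume that $\mathbf z$ has boundedly many letters outside $\mathcal S$. Normalizing $V_{\mathbf z}$ only increases the integral, and the law of $\Omega$ then tends to $Q_{YZ}^\ell$ in total variation.

Condition on the positions and on $\Omega$. The selected terms shift $U$ by a bounded amount, and Lemma 1 applies to the remaining terms. If $|\xi_n|\to\infty$, the limit is zero by (8).

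If instead $\xi_n\to\xi$, the Gaussian limit of $(\eta_n,U/\sqrt n,J)$ is the conditional law of $(\eta,U^*,J^*)$ given $\xi^*=\xi$. The reason is that conditional expectation given $Z$ coincides with linear regression on the indicators of $Z$. By (14) and (15), the conditional limit is
$$\frac{\mathbb E[\chi(\eta)g(\eta)^{\rho-1}k(\eta,\xi)]}{rK}\le\frac1r.$$
This proves (17).

The union bound now gives $\limsup\tilde Q\{\max\tilde L>r\}\le\min(1,1/r)$. The integral of this bound in (16) is $1/(1-\rho)$, which completes (4).

### C. The Sharp Constant

Fix $\epsilon$. Choose $T$ and $\delta_0$ as in Lemma 5, with $e^{-T/4}+60/T\le\epsilon$, and assume $\delta<\delta_0$. Take small neighborhoods of two close support points of $(\imath(Y,z))_{z\in\mathcal S}$. Their preimage $\mathcal A\subset\mathcal Y$ has positive probability. On $\mathcal A$, this vector is not almost surely constant, and each coordinate oscillates by at most $\delta_0$.

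Let $m(z)$ and $v(z)$ be the mean and variance of $\imath(Y,z)$ under $Q_Y(\cdot|\mathcal A)$. Put $\bar v=\mathbb E_Q[1_{\mathcal A}(Y)v(Z)]\in(0,\delta_0^2]$ and $\ell=\lceil T/\bar v\rceil$. With sums over the selected positions, define
$$S_{\mathbf z}=\sum1_{\mathcal A}(Y_i)\big(\imath(Y_i,z_i)-m(z_i)\big),\qquad v_{\mathbf z}=\sum1_{\mathcal A}(Y_i)v(z_i).$$

Let $\mathcal F$ reveal the positions and all of $\mathbf Y$, except that for a selected $Y_i\in\mathcal A$ it reveals only membership in $\mathcal A$. The density of $\tilde Q$, the variance $v_{\mathbf z}$ and the threshold $t_{\mathbf z}=S_{\mathbf z}-\log(\tilde L/r)$ are $\mathcal F$-measurable. Moreover, $\tilde L>r$ is the same event as $S_{\mathbf z}>t_{\mathbf z}$. Call a codeword *good* if its selected letters lie in $\mathcal S$ and $v_{\mathbf z},t_{\mathbf z}\in[T/2,2T]$.

We first bound the other codewords. Under $Q_{YZ}$, given $Z=z$ and $Y\in\mathcal A$, the law of $Y$ is $Q_Y(\cdot|\mathcal A)$ tilted by $e^{\imath(\cdot,z)}$. The density of this tilt lies in $[e^{-\delta_0},e^{\delta_0}]$. For independent copies $\alpha,\alpha'$ we have
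$$\operatorname{Cov}(\alpha,e^\alpha)=\tfrac12\mathbb E[(\alpha-\alpha')(e^\alpha-e^{\alpha'})].$$
By the mean value theorem, the tilted mean of $\imath-m(z)$ therefore lies in $[e^{-\delta_0}v(z),e^{\delta_0}v(z)]$. Its tilted second moment is at most $e^{\delta_0}v(z)$.

Consequently, if $\Omega\sim Q_{YZ}^\ell$, then $S_{\mathbf z}$ has mean in $[0.9T,1.2T]$ and variance at most $1.2T$. Also $v_{\mathbf z}$ has mean in $[T,T+0.01]$ and variance at most $0.02T$. By Chebyshev's inequality, the conditions
$$S_{\mathbf z}\in[3T/4,2T],\qquad v_{\mathbf z}\in[T/2,2T],\qquad\text{all selected letters lie in }\mathcal S$$
fail with probability at most $60/T$. A codeword that meets them and has $r<\tilde L\le re^{T/4}$ is good. By (17), the codewords that are not good thus contribute at most $\epsilon/r+o(1)$ to $\tilde Q\{\max\tilde L>r\}$.

For the good codewords, let $\lambda$ be the sum of the probabilities of $\tilde L>r$ given $\mathcal F$. By Lemma 5 and concavity, their union has conditional probability at most
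$$1-e^{-\lambda}+\epsilon\le(1-e^{-x}-xe^{-x}+\epsilon)+e^{-x}\lambda,\qquad x=1/r.$$
The term in parentheses is nonnegative, and (17) gives $\int\lambda\,d\tilde Q\le x+o(1)$. Altogether,
$$\limsup_n\tilde Q\{\max\tilde L>r\}\le\min\Big\{1,\ \frac1r,\ 1-e^{-1/r}+\epsilon\Big(1+\frac1r\Big)\Big\}.$$
The integral of this bound in (16) depends only on $\epsilon$ and $\rho$. It tends to $\Gamma(1-\rho)$ as $\epsilon\to0$, by dominated convergence. This completes the proof of Theorem 1.

## V. Universality

Identify a joint type $\tau$ on $\mathcal Y\times\mathcal Z$ with its table of counts $n_{yz}$, and put
$$\pi(\tau)=\frac{\prod_yn_y!\,\prod_zn_z!}{n!\,\prod_{y,z}n_{yz}!}.$$
This is the probability of $\tau$ when one sequence is fixed and the other is uniform on its type class. We have $\pi(\tau)\le(n+1)^ae^{-nI(\tau)}$. When the entries of $\tau$ are bounded away from zero, Stirling's formula gives $\pi(\tau)\asymp n^{-\nu/2}e^{-nI(\tau)}$.

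Both theorems rest on the following count. Its proof uses a decomposition familiar from separable convex integer programming [20].

**Lemma 6.** There is a $c_0=c_0(a,b,R)$ such that, for large $n$, any fixed marginal types and any $x\le e^{-nR/2}$,
$$\sum_{\tau:\ \pi(\tau)\le x}\pi(\tau)\le c_0n^{\nu-1}x.$$

*Proof.* A most likely table $\tau^*$ has $\pi(\tau^*)\ge(n+1)^{-\nu}$. Let $\pi(\tau)\le x$. By removing alternating cycles, write $\tau^*-\tau$ as a sum of at most $n$ matrices $v_j$. Each has entries in $\{0,\pm1\}$, zero row and column sums, and signs agreeing with $\tau^*-\tau$. Convexity of the log-factorial gives
$$\log\frac{\pi(\tau^*)}{\pi(\tau)}\le\sum_j\log\frac{\pi(\tau+v_j)}{\pi(\tau)}.$$
Hence some $v=v_j$ satisfies $\pi(\tau+v)\ge e^{R/3}\pi(\tau)$.

Along any line parallel to $v$, the sequence $\pi$ is log-concave. The tables on that line which satisfy the last inequality and $\pi\le x$ therefore have total mass at most $x/(1-e^{-R/3})$. Each line ends at a table with a zero entry, and there are at most $ab(n+1)^{\nu-1}$ such tables. There are at most $3^{ab}$ choices of $v$. ∎

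### A. Coding Scheme

Call $\tau$ *accepted* if $\pi(\tau)\le(2c_0n^{\nu-1}M)^{-1}$. The encoder assigns $\mathbf y$ to the first codeword whose joint type with $\mathbf y$ is accepted. If there is none, it sends an arbitrary index. By Lemma 6, each codeword claims at most a fraction $1/(2M)$ of any type class. At least half of every class thus remains unassigned.

Draw the codewords independently. For each, first choose one of the $n_b\asymp n^{b-1}$ compositions uniformly, and then a uniform word of that composition. For accepted $\tau$, let $t(\tau)$ be the number of $\mathbf y$ having joint type $\tau$ with a fixed word of type $\tau_Z$.

The number of sequences assigned to a new codeword with joint type $\tau$ lies in $[0,t(\tau)]$. Given the earlier codewords, its mean is at least $t(\tau)/(2n_b)$. By the Azuma–Hoeffding inequality, the total over all codewords is at least $Mt(\tau)/(4n_b)$, except with probability $e^{-M/(8n_b^2)}$. For large $n$, some codebook achieves this for all accepted $\tau$ at once. Fix such a codebook.

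The contribution of $\mathbf y$ to the success probability depends only on its joint type with its codeword. So, for every memoryless source and every $d$ and $\Delta$,
$$p_{\rm u}\ge\frac M{4n_b}\sum_{\mathbf z}P_{XY}^n\Big\{\hat P_{\mathbf Y\mathbf z}\text{ is accepted},\ \sum_id(X_i,z_i)\le n\Delta\Big\},\tag{18}$$
where the sum has one word of each composition.

### B. Performance Analysis

For part 1 of Theorem 2, take $R'\in(R,R_{\rm r}(\Delta))$ and $\Delta'\in(\Delta_{\min},\Delta)$. Let $Q'$ attain $E(R',\Delta')$. The function (1) is convex, as shown in Section VI, and it vanishes at large rates. It is therefore strictly decreasing in the rate where it is positive. This forces $I_{Q'}(Y;Z)\ge R'$.

Joint types that approach $Q'$ within its support are then accepted, and they meet the level $\Delta$. For a fixed word of the corresponding composition, such a type has probability $e^{-n(\mathcal D(Q')+I_{Q'}(Y;Z))+o(n)}$. By (18),
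$$\limsup_n-\tfrac1n\log p_{\rm u}\le E(R',\Delta')+R'-R.$$
Let $(R',\Delta')\to(R,\Delta)$, using continuity of a convex function at an interior point. The reverse inequality follows from $p_{\rm u}\le p_{\rm c}$.

For part 2, keep in (18) the $\asymp n^{(b-1)/2}$ compositions with $|\xi_n|\le1$. Let $e^{u_n}=c_2Mn^{\nu/2-1}$, and consider the event
$$\sum_i\imath(Y_i,z_i)\in[u_n,u_n+1],\qquad|J|\le c_1,\qquad\sqrt n\,\|\hat P_{\mathbf Y}-Q_Y\|\le c_1 .$$
For large $c_1$, Lemma 1 shows that its $V_{\mathbf z}$-probability is $\gtrsim n^{-1/2}$. For a joint type $\tau$ in this event, the usual multinomial estimates give
$$\pi(\tau)=e^{-\sum\imath}\,\frac{V_{\mathbf z}\{\hat P_{\mathbf Y\mathbf z}=\tau\}}{Q_Y^n\{\hat P_{\mathbf Y}=\tau_Y\}}\lesssim e^{-u_n}\frac{n^{-b(a-1)/2}}{n^{-(a-1)/2}}=\frac1{c_2n^{\nu-1}M}.$$
The implied constant does not depend on $c_2$, so $\tau$ is accepted once $c_2$ is large. By (12), $\psi\gtrsim n^{-1/2}$ on all but a negligible part of the event. Now (9) and (18) give
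$$p_{\rm u}\gtrsim Mn^{-(b-1)/2}\,e^{n(F+s\Delta)}\,e^{-(1-\rho)u_n}\,n^{-1}\asymp n^{-\gamma-(1+\rho)/2}e^{-nE}.$$
Comparison with (4) proves Theorem 2.

### C. Converse

We construct a family of problems that share $Q_Y$, $\rho$, $s$ and $R$. The pmfs $\theta$ on $\mathcal Y\times\mathcal Z$ with $\theta_Y=Q_Y$ and $I(\theta)=R$ form, near $Q_{YZ}$, an analytic manifold of dimension $a(b-1)-1=\nu+b-2$. Here we use that $I$ is convex in the channel with minimum zero, so its gradient is nonzero where $I=R>0$. Let $\Theta$ be a small closed ball around $Q_{YZ}$ in this manifold, and put $\imath_\theta=\log(\theta/(\theta_Y\theta_Z))$.

The rank assumption implies that $[e^{-sd(x,z)}]$ has rank $b$. Hence the equations
$$\sum_xu_\theta(x,y)e^{-sd(x,z)}=e^{\rho\imath_\theta(y,z)}\tag{19}$$
have a positive solution, analytic in $\theta$, that equals $P(x|y)\bar w(y)^{-\rho}$ at the center. Define $P_\theta(x,y)\propto Q_Y(y)u_\theta(x,y)$.

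Tilting $P_\theta$ with $(\rho,s,\theta_Z)$ gives the marginal $\theta$ and $\kappa\equiv1$. Thus $\theta_Z$ is a maximizer, and it is unique by the rank assumption. Define $\Delta_\theta$ by (2), and let $E_\theta$ and $\psi_\theta$ be the corresponding versions of $E$ and $\psi$.

Conditions (R1) and (R3) hold throughout $\Theta$. Each half of (R2) says that some two differences of values of $\imath_\theta$ have an irrational ratio. Such a ratio is analytic and is irrational at the center, so it is irrational almost everywhere. Hence almost every $\theta$ is regular.

Fix a code, and let $\tau$ be the joint type of $\mathbf Y\sim Q_Y^n$ and its reconstruction. By (9), the success probability $p(\theta)$ satisfies
$$e^{nE_\theta}p(\theta)=e^{-n\rho R}\,\mathbb E\big[e^{\rho\sum\imath_\theta}\psi_\theta\big],$$
where
$$\tfrac1n\textstyle\sum\imath_\theta=I(\tau)+D(\tau_Y\|Q_Y)-D(\tau_{Y|Z}\|\theta_{Y|Z}|\tau_Z).$$
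The laws $\theta_{Y|Z=z}$ are linearly independent, so
$$\|\tau-\theta\|\lesssim\|\tau-\tau_Z\theta_{Y|Z}\|+\|\tau_Y-Q_Y\|.$$
Fix $\rho'\in(\rho,1)$. Pinsker's inequality now gives a $c>0$ with
$$\rho\textstyle\sum\imath_\theta\le n\big(\rho I(\tau)+\rho'D(\tau_Y\|Q_Y)-c\|\tau-\theta\|^2\big).\tag{20}$$

Fix a small neighborhood of $\Theta$ in the probability simplex, in which all entries are bounded below. If $\tau$ lies in it, then (6), Stirling's formula and Gaussian integration give
$$\psi_\theta\lesssim n^{-1/2},\qquad e^{nI(\tau)}\lesssim\frac{n^{-\nu/2}}{\pi(\tau)},\qquad\int_\Theta e^{-cn\|\tau-\theta\|^2}d\theta\lesssim n^{-(\nu+b-2)/2}.$$
Outside the neighborhood, the first two bounds lose only powers of $n$, while the integral is exponentially small.

Lemma 6 and a union bound give $\mathbb P\{\pi(\tau)\le x|\tau_Y\}\le c_0Mn^{\nu-1}x$. This holds for all $x$, since it is trivial for $x>e^{-nR/2}$. Therefore
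$$\mathbb E[\pi(\tau)^{-\rho}|\tau_Y]\lesssim(Mn^{\nu-1})^\rho.$$
Finally, $\mathbb Ee^{n\rho'D(\tau_Y\|Q_Y)}\lesssim1$. Indeed, types near $Q_Y$ have probability $\lesssim n^{-(a-1)/2}e^{-nD(\tau_Y\|Q_Y)}$, and the others contribute exponentially little.

Combining these estimates with (20) gives
$$\int_\Theta e^{nE_\theta}p(\theta)\,d\theta\lesssim n^{-1/2-(\nu+b-2)/2+\rho(\nu/2-1)}=n^{-\gamma-(1+\rho)/2}.$$
By Fatou's lemma, $\liminf_nn^{\gamma+(1+\rho)/2}e^{nE_\theta}p(\theta)<\infty$ for almost every $\theta$. Applying (4) at any regular $\theta$ with this property proves Theorem 3.

*Remark.* Equation (19) also supplies finite examples for Theorem 1, part 2 of Theorem 2, and Theorem 3. Take any positive $\theta$ of rank $b$ satisfying (R2), any $\rho\in(0,1)$, and Hamming distortion on $\mathcal X=\mathcal Z$. The solution of (19) is positive for large $s$.

## VI. Rate Regime

It remains to prove Proposition 1. We have
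$$\mathcal D(Q)=D(Q_Y\|P_Y)+D(Q_{X|YZ}\|P_{X|Y}|Q_{YZ}),$$
$$\mathcal D(Q)+I_Q(Y;Z)=D(Q_{XY|Z}\|P_{XY}|Q_Z).$$
Both are convex in $Q$, so (1) is jointly convex in $(R,\Delta)$. Let $(-\rho,-s)$ be a subgradient at the given interior point.

The exponent is positive there, and it vanishes at $(R_{\rm r}(\Delta),\Delta)$ and at $(R,\max d)$. Hence $\rho>0$ and $s>0$. Also $E(0,\Delta)\ge E(R,\Delta)+\rho R$, so the hypothesis gives $\rho<1$.

For any $Q$ we have $\mathcal D(Q)\ge E(I_Q(Y;Z),\mathbb E_Qd)$, and therefore
$$\mathcal D(Q)+\rho(I_Q(Y;Z)-R)+s(\mathbb E_Qd-\Delta)\ge E(R,\Delta).\tag{21}$$
For a minimizer of (1), the left side is at most $E(R,\Delta)$. It is strictly smaller unless $I_Q(Y;Z)=R$ and $\mathbb E_Qd=\Delta$. So both equalities hold, and this $Q$ minimizes the left side of (21).

Write $I_Q(Y;Z)=\min_qD(Q_{Z|Y}\|q|Q_Y)$. Apply the Gibbs variational principle to $Q_{X|YZ}$, then to $Q_{Z|Y}$, and then to $Q_Y$. This shows that $Q$ is the law of Section II-A for a maximizing $q$, so $(R,\Delta)$ is tilted.

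## VII. Concluding Remarks

At regular points, we determined the success probability of remote lossy source coding within a factor $1.13$, and up to $1+o(1)$ when $\delta=0$. For finite alphabets, we showed that the exponent of [1] is universally attainable when $\Delta>\Delta_{\min}$ and $0<R<R_{\rm r}(\Delta)$. Under the assumptions of Theorem 3, the price of universality is $n^{-\gamma}$.

The exact constant for finite observation alphabets remains open. Theorem 1 only shows that the gap vanishes as $\delta\to0$. Our prefactor results also exclude the segment of slope $-1$, lattice information densities, and noiseless observations, for which (R3) fails.
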